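# Cardinality matching in the multi-sensor multi-Bernoulli filter

Claude

*Autonomous unpublished manuscript*

**Abstract**—The multi-sensor multi-Bernoulli (MS-MeMBer) filter replaces the exact posterior by a multi-Bernoulli random finite set of equal intensity. We ask when the cardinality distribution can be preserved as well. We give conditions on each predicted component and each clutter model that guarantee a match, and show that no further component or clutter model can be admitted. With Poisson clutter, a match always exists for one sensor. It also exists for two sensors if the components are separable, meaning that their likelihoods factor over the sensors. Without separability, suitable priors, clutter and data let two identical linear-Gaussian sensors approximate any finitely supported cardinality distribution, up to a shift.

For separable components and Poisson clutter there is a sharp worst-case threshold. Suppose that every component with candidate measurements from $d\ge3$ sensors would have non-existence odds at most $\eta\,(d/(d-2))^d$ if all sensors missed it. If $\eta<1$, the cardinality variance is at most $(1+\eta)/(1-\eta)$ times the mean, for any number of sensors. For every $\eta>1$, the cardinality can be bimodal, with total variation distance tending to one from that of every multi-Bernoulli set of equal intensity.

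**Index Terms**—Random finite sets, multi-sensor multi-Bernoulli filter, cardinality distribution, stable polynomials, phase transition.

## I. Introduction

Filters based on Random Finite Set (RFS) theory [1] usually end each update by projecting the posterior onto a simple family. Multi-Bernoulli filters choose this projection to preserve the Probability Hypothesis Density (PHD) [2], [3], or to reduce a Kullback–Leibler divergence [4]. Filters that also preserve the cardinality distribution use other families, such as iid cluster processes [5] or mixtures with one term per set of labels [6].

Saucan, Coates and Rabbat [7] derived the exact multi-sensor update of a multi-Bernoulli prior, and obtained the MS-MeMBer filter by matching its PHD. In [7, Sec. IV] they mention a further possibility: a multi-Bernoulli RFS that matches both the PHD and the cardinality distribution. To our knowledge, it has not been asked whether such an RFS exists. A related loss of structure is known for association: the Bethe free energy is convex for one scan, but not for several [8].

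The closest mathematical work concerns zeros of matching polynomials. Heilmann and Lieb [9] proved a half-plane theorem from which our single-sensor Poisson case can be deduced. Their method was extended to other local constraints in [10], [11]. For a separable component seen by $d$ sensors, with the odds $\theta$ defined below, it requires $\theta+(1+y)^d$ to have no zero in the open right half-plane. For $d=3$ this means $\theta\le8$. Correlation decay for hypergraph matchings [12] needs a bound on the weights that shrinks as the degree grows, which here would restrict the likelihood ratios and the target density.

In this paper we identify the components and clutter models that guarantee an exact match, and show how badly matching can fail otherwise. For separable components we prove concentration up to $\theta=(d/(d-2))^d$, which is $27$ for $d=3$. No restriction is placed on likelihood ratios or target density, and the constant is optimal.

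Several tools are borrowed. We use the half-plane method of [9], [10], a deletion recursion as in [9], [12], and an invariant sector in the spirit of [13]. Our constant is also a value of the critical field for ferromagnetic spin systems in [14].

Section II recalls the exact update. Section III treats exact matching, and Section IV describes the cardinality when matching is not guaranteed. Section V gives numerical examples and Section VI concludes. The proofs are in the appendices.

## II. Random Finite Set Statistics of the Update

We consider one update. The predicted RFS is multi-Bernoulli with parameters $(r_j,p_j)$, $j=1,\dots,M$, where $r_j>0$. Sensor $i\in\{1,\dots,s\}$ has detection probability $p_{i,D}(\mathbf x)<1$ and likelihood $h_i$. Its clutter is an iid cluster process with density $c_i>0$ and probability generating function (pgf) $C_i$. The measurement sets $Z_1,\dots,Z_s$ are regarded as disjoint and have positive likelihood.

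A *multi-sensor subset* $W$ contains at most one measurement from each sensor. Put

$$
f(W|\mathbf x)=\prod_{i:\,W\cap Z_i=\{z\}}\frac{p_{i,D}(\mathbf x)h_i(z|\mathbf x)}{c_i(z)}\prod_{i:\,W\cap Z_i=\emptyset}\bigl(1-p_{i,D}(\mathbf x)\bigr)
$$

and $\gamma=f(\emptyset|\cdot)$. With one variable $y_z$ per measurement, define

$$
\theta_j=\frac{1-r_j}{r_j\langle p_j,\gamma\rangle},\qquad
\ell_j(W)=\frac{\langle p_j,f(W|\cdot)\rangle}{\langle p_j,\gamma\rangle},\qquad
g_j(y)=\sum_W\ell_j(W)\prod_{z\in W}y_z .
$$

Thus $\theta_j$ is the odds that component $j$ does not exist, given that no sensor detected it. We write $d_j=\deg g_j$.

A *quasi-partition* $P$ assigns disjoint, possibly empty, multi-sensor subsets $W^1,\dots,W^M$ to the components. If it leaves $n_i$ measurements of sensor $i$ as clutter, put $\mathcal K_P=\prod_iC_i^{(n_i)}(0)$. Let $N$ be the posterior number of targets. By [7, Lemma IV.1], its pgf is $G(u)=u^MQ(1/u)/Q(1)$, where

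$$
Q(t)=\sum_P\mathcal K_P\prod_{j:\,W^j=\emptyset}(1+\theta_jt)\prod_{j:\,W^j\ne\emptyset}\ell_j(W^j).\tag{1}
$$

The power of $t$ counts the absent components. For Poisson clutter, let $\lambda_z$ be the clutter rate of the sensor reporting $z$. Then

$$
Q(t)\propto\prod_z(\lambda_z+\partial_{y_z})\prod_j\bigl(\theta_jt+g_j(y)\bigr)\Big|_{y=0}.\tag{2}
$$

Component $j$ is *separable* if $\ell_j(W)=\prod_{z\in W}\ell_j(z)$ for all $W$. In that case $d_j$ counts the sensors having a measurement with $\ell_j(z)>0$. Point masses are separable. So is a component whose state splits into independent blocks, with each sensor depending only on its own block.

Any nonnegative values $\theta_j$ and $\ell_j(z)$ are realized by a separable component. Take a point mass at a new state, prescribe the likelihoods there at the finitely many observed points, and choose $r_j$ accordingly.

## III. Exact Cardinality Matching

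An update is *matchable* if some multi-Bernoulli RFS has the PHD $D$ and the cardinality distribution of the exact posterior. This holds if and only if $G$, or equivalently $Q$, has only real zeros. Indeed, a multi-Bernoulli pgf is a product $\prod_k(1-\rho_k+\rho_ku)$. Conversely, every real-rooted pgf has this form, and giving each factor the density $D/\!\int\! D$ reproduces the PHD.

A polynomial is *stable* if it is nonzero whenever all its variables have positive imaginary part.

**Definition III.1.** Component $j$ is *tame* if $g_j$ is stable and either $d_j\le2$ or $r_j=1$. A clutter pgf is *tame* if

$$
C(y)=e^{\lambda(y-1)}\prod_k(1-\pi_k+\pi_ky),\qquad \lambda\ge0,\quad \pi_k\in[0,1],\quad \sum_k\pi_k<\infty .
$$

**Theorem III.2.**

(a) *If all components and all clutter pgfs are tame, the update is matchable.*

(b) *If a component is not tame, one can add tame components of degree one and choose Poisson clutter rates so that the update is not matchable.*

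(c) *If a clutter pgf is not tame, some single-sensor update with this clutter and tame components is not matchable.*

The proof is in Appendix A. A nonzero affine polynomial with nonnegative coefficients is stable, and products of stable polynomials are stable. This gives the following cases.

**Corollary III.3.** *Under Poisson clutter, every single-sensor update is matchable. So is every update with separable components and all $d_j\le2$, in particular every separable two-sensor update.*

Tame clutter has variance at most its mean. Hence negative binomial clutter can obstruct matching even with one sensor.

## IV. Multi-Sensor Cardinality Distributions

### A. Linear-Gaussian measurement model

The linear simulations of [7] use identical position sensors, a constant detection probability, uniform Poisson clutter and one Gaussian per component. In this model two sensors suffice to produce any shape.

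**Theorem IV.1.** *Let $q$ be a distribution on $\{0,\dots,n\}$, let $p_D\in(0,1)$ and let $\varepsilon>0$. In the above model with two sensors, one can choose $2n+1$ components, the noise level, the clutter intensity and the measurements so that the law of $N-n$ is within $\varepsilon$ of $q$ in total variation.*

The construction, in Appendix B, uses small existence probabilities and sparse clutter.

### B. Separable components

Throughout this subsection the components are separable and the clutter is Poisson. Define

$$
\eta=\max_{j:\,d_j\ge3}\ \theta_j\Bigl(1-\frac2{d_j}\Bigr)^{d_j},
$$

with $\eta=0$ if all $d_j\le2$. By Theorem III.2, exact matching is guaranteed at $\eta=0$ and can fail at every $\eta>0$. Nevertheless, the cardinality stays well behaved for all $\eta<1$.

**Theorem IV.2.** *Suppose that $\delta=1-\eta>0$, and let $\sigma^2=\operatorname{Var}N$. For any number of sensors and any values $\ell_j(z)$, the following hold.*

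(a) *Removing one measurement lowers $\mathbb EN$ by an amount in $[-\eta/\delta,\ 1/\delta]$.*

(b) *We have*
$$\sigma^2\le\frac{1+\eta}{1-\eta}\,\mathbb EN .$$
*If $\eta\max_j\theta_j\le e\delta$, then $\sigma^2\le\mathbb EN$.*

(c) *$G$ has no zero within distance $\delta^{3/2}/9$ of $1$.*

The proof is in Appendix C. Part (c) leads to approximate matching in the Kolmogorov distance, which is the largest difference between two distribution functions.

**Corollary IV.3.** *There is an absolute constant $K$ with the following property. Suppose that $\eta<1$, $M\ge2$ and $\sigma>0$, and put $\varepsilon=K\log M/(\delta^{3/2}\sigma)$. Then $N$ is within Kolmogorov distance $\varepsilon$ of a Gaussian. Moreover, some multi-Bernoulli RFS with the exact PHD has a cardinality whose Kolmogorov distance from $N$ is at most*

$$
\varepsilon+\tfrac18\log\max\{1,\sigma^2/\mathbb EN\}.
$$

The proof is in Appendix D. The next result, proved in Appendix E, shows that both the threshold and the order of the variance bound are optimal.

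**Theorem IV.4.** *Fix $s\ge3$.*

(a) *For every $\eta_0>1$ there are updates with $\eta=\eta_0$, $M\to\infty$, and bounded $\theta_j$ and $\ell_j(z)$, such that $(N-\mathbb EN)/M$ converges in law to the uniform distribution on $\{-c,c\}$ for some $c>0$. The total variation distance between $N$ and the cardinality of any multi-Bernoulli RFS with the exact PHD tends to one.*

(b) *There is $c_s>0$ such that, for every $\eta_0<1$ close enough to $1$, some update with $\eta=\eta_0$ has $\operatorname{Var}N\ge c_s\,\mathbb EN/(1-\eta_0)$.*

## V. Numerical Examples

Consider separable components, Poisson clutter and $s\ge3$ sensors with a common constant $p_D$. Since $(1-2/d)^d$ increases with $d$,

$$
\eta\le\max_j\frac{1-r_j}{r_j}\left(\frac{1-2/s}{1-p_D}\right)^{s}.
$$

If all $r_j\ge1/2$, Theorem IV.2 therefore applies whenever $sp_D<2$, that is, when a target yields fewer than two detections on average. More generally, it applies when every $r_j$ exceeds the value in Table I.

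**Table I.** Lower limit on the existence probabilities that ensures $\eta<1$ (rounded).

| | $p_D=0.3$ | $p_D=0.5$ | $p_D=0.7$ | $p_D=0.9$ |
|---|---|---|---|---|
| $s=3$ | 0.097 | 0.229 | 0.578 | 0.974 |
| $s=5$ | 0.316 | 0.713 | 0.970 | 0.9999 |

If all $\theta_j\le3$, then $\eta\le3e^{-2}$ and the second condition in Theorem IV.2(b) holds. The matching error in Corollary IV.3 is then $O(\log M/\sigma)$, uniformly in the number of sensors.

## VI. Conclusions

The cardinality-matched approximation suggested in [7] exists whenever the components and clutter are tame, and neither class can be enlarged. Two linear-Gaussian sensors can already produce an arbitrary cardinality shape. For separable components and Poisson clutter, worst-case concentration is lost at $\eta=1$.

The negative results use designed data and make no claim about typical scans. We have not settled the boundary case $\eta=1$, or the threshold when all $\theta_j$ must be equal. We also have not addressed the cost of computing a matching RFS.

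## Appendix A: Proof of Theorem III.2

By Hurwitz's theorem, a locally uniform limit of real-rooted polynomials has only real zeros or vanishes identically. We use this repeatedly.

**Part (a).** First assume Poisson clutter with positive rates. Fix $t=|t|e^{\mathrm i\phi}\ne0$ with $|\phi|<\pi$. Put $\omega=e^{\mathrm i\phi/2}$ and $H=\{y:\operatorname{Re}(y/\omega)>0\}$, so that $1\in H$. We claim that $\theta_jt+g_j(y)\ne0$ when all $y_z\in H$.

The homogenization of a stable polynomial with nonnegative coefficients is stable [15, Thm. 4.5]. Let $\tilde g$ be the homogenization of $g_j$. Write $(1,y)=\omega(p+\mathrm iq)$ with real vectors $p>0$ and $q$. By stability,

$$
\tilde g(\tau p+q)=\tilde g(p)\prod_{k=1}^{d_j}(\tau+\mu_k)
$$

with real $\mu_k$ and $\tilde g(p)>0$. Homogeneity gives

$$
g_j(y)=\omega^{d_j}\tilde g(p)\prod_{k=1}^{d_j}(1+\mathrm i\mu_k)\ne0 .
$$

This proves the claim if $r_j=1$. If $d_j\le2$, then $g_j(y)/\omega^2$ is a product of two numbers with positive real part, so it lies outside $(-\infty,0]$. Since $\theta_jt/\omega^2\ge0$, the claim follows.

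Next suppose that a polynomial $F$ is nonzero when all its variables lie in $H$. Fix all variables but $y_z$ in $H$, and let $\zeta$ range over the zeros in $y_z$. These lie outside $H$, so for $y_z\in H$,

$$
\operatorname{Re}\frac{\omega(\lambda_z+\partial_{y_z})F}{F}
=\lambda_z\operatorname{Re}\omega+\sum_\zeta\operatorname{Re}\frac{\omega}{y_z-\zeta}>0 .
$$

Thus each operator in (2) preserves nonvanishing on $H$. Evaluating (2) at $y_z=\epsilon>0$ instead of $0$ therefore gives a polynomial in $t$ with no zeros outside $(-\infty,0]$. Letting $\epsilon\to0$ shows that $Q$ is real-rooted.

If $C_i$ also has finitely many Bernoulli factors, (2) remains valid after inserting the factors $1-\pi_k+\pi_k\sum_{z\in Z_i}y_z$ under the derivatives. Their values lie in $H$, so the same proof applies. Every tame pgf is a coefficientwise limit of such pgfs with $\lambda>0$, and (1) is continuous in these coefficients.

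**Part (b).** Let the given component have parameters $\theta,g,d$. For each measurement $z$, add a component with polynomial $1+y_z/\alpha_z$ and odds $\beta_z/\alpha_z$, where $\alpha_z,\beta_z>0$. As the clutter rates tend to zero, (2) tends to a positive multiple of

$$
\theta t+g(\alpha+\beta t).
$$

Suppose that all these updates are matchable. After rescaling $\beta$ and $t$, we find that $\kappa\theta t+g(\alpha+\beta t)$ is real-rooted for all $\kappa>0$ and all positive $\alpha,\beta$.

Letting $\kappa\to0$ shows that $g(\alpha+\beta t)$ is real-rooted. Translating $t$ extends this to all real $\alpha$. Taking $t=\mathrm i$ shows that $g$ is stable.

If $\theta>0$ and $d\ge3$, substitute $t=\kappa^{1/(d-1)}\tau$, divide by $\kappa^{d/(d-1)}$, and let $\kappa\to\infty$. The limit is $\theta\tau+c\tau^d$ with $c>0$, which has non-real zeros. This is impossible, so the component is tame.

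**Part (c).** Take one sensor, $m$ measurements and $M\ge m$ components with $\theta_j=M^2$ and $\ell_j(z)=M$. By (1),

$$
G(u)\propto\sum_{k=0}^m\binom mkC^{(m-k)}(0)\,\frac{M!}{(M-k)!\,M^k}\,u^k\Bigl(1+\frac u{M^2}\Bigr)^{M-k}.
$$

As $M\to\infty$, this converges locally uniformly to $\sum_k\binom mkC^{(m-k)}(0)u^k$. If all the updates are matchable, then each reversed polynomial $\sum_k\binom mkC^{(k)}(0)u^k$ is real-rooted or zero.

By the Pólya–Schur theorem [16], a nonzero power series with nonnegative coefficients has this property for all $m$ exactly when it equals

$$
cy^ne^{\lambda y}\prod_k(1+a_ky),\qquad c>0,\quad \lambda,a_k\ge0,\quad \sum_ka_k<\infty .
$$

Since $C(1)=1$, the pgf is tame. ∎

## Appendix B: Proof of Theorem IV.1

We may assume that all $q_k>0$. All means and measurements lie on one line, and all position covariances are isotropic. Let the noise variance be $\sigma_w^2$ and put $T=\exp(1/(2\sigma_w^2))$. We will let $T\to\infty$.

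For $1\le k\le n$, sensor 1 reports $u_k=5k-1$ and sensor 2 reports $v_k=5k+1$. The clutter intensity is $T^{-3}$. The components are as follows.

- $A_k$, for $0\le k\le n$, has mean $5k+2$, variance $4\sigma_w^2$ and existence odds $T^{-2}$.
- $B_k$, for $1\le k\le n$, has mean $5k+1$, variance $\sigma_w^2/2$ and existence odds $T^{-94/45+o(1)}$, specified below.

For a component with mean $\mu$ and variance $\nu\sigma_w^2$, the Gaussian likelihood of $W$ is $T^{-c(W)+o(1)}$. Here $c(\emptyset)=0$ and

$$
c(\{z\})=\frac{(z-\mu)^2}{\nu+1},\qquad
c(\{u,v\})=\frac{(u-v)^2}2+\frac{((u+v)/2-\mu)^2}{\nu+1/2}.
$$

Set $b(u_k)=14/5$ and $b(v_k)=94/45$, and define the gain of $W$ as $\sum_{z\in W}b(z)-c(W)$. The empty set has gain zero. Substitution gives the other gains.

| Component | Largest gain | Attained at | Other single $u$ | Other single $v$ | Other pairs |
|---|---|---|---|---|---|
| $A_k$ | $2$ | $\{u_{k+1}\}$, $\{u_k,v_k\}$ | $\le1$ | $\le17/9$ | $\le8/9$ |
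| $B_k$ | $94/45$ | $\{v_k\}$ | $\le2/15$ | $<0$ | $\le17/9$ |

Subsets with indices outside $1,\dots,n$ are omitted.

A hypothesis specifies the present components and their subsets. Relative to the hypothesis with no target, its weight is $T^{E+o(1)}$, where

$$
E=\sum_{\text{present components}}(\text{gain}-\text{largest gain})+\sum_{z\text{ assigned}}\bigl(3-b(z)\bigr).
$$

Since $b(z)<3$, we have $E\le\sum_z(3-b(z))$. Equality holds exactly when every measurement is assigned and every present component attains its largest gain.

In such a hypothesis, each pair $u_k,v_k$ is either taken whole by $A_k$ or split between $A_{k-1}$ and $B_k$. If pair $k+1$ is split, then $A_k$ is in use, so pair $k$ is split too. Hence there are exactly $n+1$ maximizers $\mathcal H_0,\dots,\mathcal H_n$. In $\mathcal H_k$ the first $k$ pairs are split, and $N=n+k$.

The weight ratio of $\mathcal H_k$ to $\mathcal H_{k-1}$ is $T^{o(1)}$. It is proportional to the odds of $B_k$ and involves no other $B_l$. Choose these odds so that the ratio equals $q_k/q_{k-1}$. The finitely many remaining hypotheses have vanishing posterior probability, so the law of $N-n$ tends to $q$. ∎

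## Appendix C: Proof of Theorem IV.2

**A deletion recursion.** Give component $j$ one *port* for each of its $d_j$ sensors, and call the set of these ports the *block* $B_j$. If $d_j=0$, use one isolated port and treat $d_j$ as $1$. Join the port of $j$ for sensor $i$ to each $z\in Z_i$ by an edge of weight $\ell_j(z)/\lambda_z$. Give $B_j$ the weight $\theta_jt$.

Let $V$ be the set of all ports and measurements. For $U\subseteq V$, let $Q_U(t)$ be the sum, over families of pairwise disjoint edges and blocks inside $U$, of the product of their weights. A chosen block represents an absent component, and an uncovered port represents a missed detection. Separability and (1) give $Q_V\propto Q$.

Write $x_v(U)=Q_{U-v}/Q_U$ and denote edge weights by $w_{uv}$. Splitting according to what covers $v$ gives

$$
\frac1{x_v(U)}=1+\sum_{u\in U-v}w_{uv}\,x_u(U-v)+\theta_jt\prod_{l=1}^{d_j-1}x_l .\tag{3}
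$$

The last term occurs only when $v\in B_j\subseteq U$. In it, $v_1,\dots,v_{d_j-1}$ are the other ports of $B_j$, and

$$
x_l=x_{v_l}(U-v-v_1-\dots-v_{l-1}).
$$

Call $(U,v)$ *free* if the last term is missing or zero. The pairs defining the $x_l$ are free.

At $t=1$, all $x_l\in(0,1]$. With $\Pi=\prod_lx_l$ and $L=\sum_l(1-x_l)$, we have

$$
\theta_j\Pi\,(L-1)\le\eta.\tag{4}
$$

This is clear if $L\le1$. Otherwise $d_j\ge3$, and the $d_j$ positive numbers $x_1,\dots,x_{d_j-1},L-1$ sum to $d_j-2$. The arithmetic–geometric mean inequality then gives (4).

**Part (a).** Let $E(U)=Q_U'(1)/Q_U(1)$, the expected number of blocks. Define

$$
e_v(U)=\begin{cases}E(U)-E(U-v),&v\text{ a port},\\ E(U-v)-E(U),&v\text{ a measurement}.\end{cases}
$$

Put $\alpha=\eta/\delta$ and $I=[-\alpha,1+\alpha]$. We show by induction on $|U|$ that $e_v(U)\in I$, and that $e_v(U)\in(1-x_v(U))I$ for free pairs.

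Every edge joins a port to a measurement. Differentiating (3) at $t=1$ therefore gives

$$
e_v(U)=x_v(U)\Bigl[\sum_uw_{uv}\,x_u(U-v)\,e_u(U-v)+\theta_j\Pi\Bigl(1-\sum_le_l\Bigr)\Bigr],\tag{5}
$$

where $e_l$ belongs to the pair defining $x_l$. For a free pair the last term is missing and the remaining coefficients sum to $1-x_v(U)$. This proves the claim in that case.

Otherwise, induction gives $-\alpha L\le\sum_le_l\le(1+\alpha)L$. Write $R=\theta_j\Pi$. By (4) and the identity $(1+\alpha)\eta=\alpha$,

$$
\begin{aligned}
R(1+\alpha L)&=(1+\alpha)R+\alpha R(L-1)\le(1+\alpha)(1+R),\\
R\bigl((1+\alpha)L-1\bigr)&=\alpha R+(1+\alpha)R(L-1)\le\alpha(1+R).
\end{aligned}
$$

So the last term in the bracket of (5) lies in $(1+R)I$. By (3), $e_v(U)$ is a convex combination of points of $I$, which completes the induction. Removing a measurement $z$ lowers $\mathbb EN$ by $e_z(V)$, so (a) follows.

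**Part (b).** Let $a_j$ indicate that component $j$ is absent, let $A=\sum_ja_j=M-N$, and let $\hat r_j=1-\mathbb Ea_j$. Components with $\theta_j=0$ have $a_j=0$, so fix $j$ with $\theta_j>0$.

In the system with $\theta_j$ replaced by zero, delete the ports of $j$ one at a time. This gives $d_j$ free pairs, with values $x_l$ and $e_l$. Let $\Pi$ and $L$ now run over all $d_j$ of them, and put $R=\theta_j\Pi$.

At parameter $t$, the odds that $j$ is absent are $\theta_jt\prod_lx_l$. Taking the logarithmic derivative at $t=1$ gives

$$
\mathbb E[A\mid a_j=1]-\mathbb E[A\mid a_j=0]=1-\sum_le_l\le1+\alpha L .
$$

Since $1-\hat r_j=R/(1+R)$, it follows that

$$
\operatorname{Cov}(a_j,A)\le\hat r_j\,\frac{R(1+\alpha L)}{1+R}.\tag{6}
$$

Dropping one $x_l$ and applying (4) gives $R(L-2)\le\eta$. The fraction in (6) is therefore at most $1+2\alpha=(1+\eta)/(1-\eta)$.

Also $\Pi L\le Le^{-L}\le1/e$, so the fraction is at most $1$ when $\alpha\theta_j\le e$. Summing (6) over $j$ proves both bounds.

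**Part (c).** Let $0<|t|\le e^{\delta/4}$ and $0\le\phi=\arg t\le\delta^{3/2}/8$. Put $b=\sqrt\delta/2$ and $a=b-\phi$. Then $0<a\le b\le1/2$, and

$$
\eta|t|e^{b^2}\le e^{-\delta/2}<1-\frac\delta4\le\frac ab\le\frac{\sin a}{\sin b}.\tag{7}
$$

The sector $S=\{y\ne0:-a<\arg y<b\}$ contains $1$ and is closed under addition.

*Claim.* Let $d=d_j$ and $y_1,\dots,y_{d-1}\in S\cup\{0\}$, and put $\zeta=\theta_jt\prod_l(1+y_l)^{-1}$. Then $1+\zeta\in S$.

Let $u_l=\arg(1+y_l)\in(-a,b)$. If $d\le2$, then $\zeta$ is zero or has argument $\phi$ or $\phi-u_1$. Both lie in $(-a,b)$, so the claim holds.

Now let $d\ge3$. Since $\operatorname{Im}(e^{-\mathrm ib}y_l)\le0\le\operatorname{Im}(e^{\mathrm ia}y_l)$,

$$
\frac1{|1+y_l|}\le\frac{\sin(b-u_l)}{\sin b},\qquad
\frac1{|1+y_l|}\le\frac{\sin(a+u_l)}{\sin a}\le e^{u_l\cot a}.\tag{8}
$$

The last step uses concavity of $\log\sin$. Put $\psi_l=b-u_l$ for $l<d$, and $\psi_d=\sum_lu_l-b$. These angles sum to $(d-2)b$, and

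$$
\operatorname{Im}\bigl(e^{\mathrm ia}(1+\zeta)\bigr)=\sin a-|\zeta|\sin\psi_d .\tag{9}
$$

We show that (9) is positive. We may assume that $\sin\psi_d>0$, so that $\psi_d<-\pi$ or $\psi_d>0$.

Suppose that $\psi_d<-\pi$, and put $X=1/\sin a\ge2$. We have $\theta_j|t|\le27\eta|t|\le27$ and $(\pi-b)\cos a\ge2.3$. The second bound in (8) gives

$$
|\zeta|\le27e^{-(\pi-b)\cot a}\le27e^{-2.3X}<1/X=\sin a .
$$

Suppose instead that $\psi_d>0$, and reduce it modulo $2\pi$. All $d$ angles then lie in $(0,\pi)$ and have sum at most $(d-2)b$. By concavity of $\log\sin$,

$$
\prod_{l=1}^d\sin\psi_l\le\sin^d\bigl((1-2/d)b\bigr)\le(1-2/d)^de^{b^2}\sin^db .
$$

The second inequality holds because the derivative of $\log(\sin x/x)$ is at least $-x/2$ on $(0,1/2]$. The first bound in (8), together with (7), now gives

$$
|\zeta|\sin\psi_d\le\eta|t|e^{b^2}\sin b<\sin a .
$$

So (9) is positive in both cases.

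Complex conjugation exchanges the roles of $a$ and $b$. The same argument then gives $\operatorname{Im}(e^{-\mathrm ib}(1+\zeta))<0$, because (7) also implies $\eta|t|e^{a^2}\sin a<\sin b$. The two inequalities prove the claim.

We now show by induction on $|U|$ that $Q_U(t)\ne0$, that $1/x_v(U)\in S$ for ports, and that $x_v(U)\in S$ for measurements. For a measurement, the right side of (3) lies in the conjugate sector, which is the image of $S$ under inversion. For a port it lies in $S$. Here we use the claim, since freeness gives $1/x_l=1+y_l$ with $y_l\in S\cup\{0\}$. In both cases $Q_U/Q_{U-v}\ne0$.

Thus $Q(t)\ne0$, and conjugation covers negative $\phi$. Consequently $G(u)\ne0$ whenever $|u|\ge e^{-\delta/4}$ and $|\arg u|\le\delta^{3/2}/8$. This region contains the stated disc. ∎

## Appendix D: Proof of Corollary IV.3

We use a theorem of Michelen and Sahasrabudhe [17, Thm. 1.2]. Suppose that a variable on $\{0,\dots,M\}$ has standard deviation $\sigma$, and that its pgf has no zero within distance $\rho\in(0,1)$ of $1$. Then its Kolmogorov distance from the Gaussian with the same mean and variance is $O(\log M/(\rho\sigma))$. With Theorem IV.2(c), this gives the first assertion.

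Put $v=\min\{\sigma^2,\mathbb EN\}$. Theorem IV.2(b) gives $v\ge\delta\sigma^2/2$. If $v<2$, then $\varepsilon\ge1$ for large enough $K$, and there is nothing to prove.

Let $v\ge2$. By continuity, sums of $n$ independent Bernoulli variables with total mean $\mathbb EN$ attain every variance between $1/4$ and $\mathbb EN(1-\mathbb EN/n)$. For large $n$, choose one with variance $v-1$. Giving each term the density $D/\!\int\! D$ produces a multi-Bernoulli RFS with the exact PHD.

By the Berry–Esseen theorem, its cardinality is within $O((v-1)^{-1/2})$ of the Gaussian with the same two moments. Two Gaussians with equal means and variance ratio $F\ge1$ are within $\log F/(2\sqrt{2\pi e})\le\frac18\log F$ of each other. Finally,

$$
\log\frac{\sigma^2}{v-1}\le\log\max\{1,\sigma^2/\mathbb EN\}+\frac1{v-1}.
$$

The triangle inequality completes the proof, after enlarging $K$. ∎

## Appendix E: Proof of Theorem IV.4

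**Construction.** Take connected bipartite $s$-regular graphs on $n\to\infty$ vertices that converge locally to the $s$-regular tree and have edge expansion bounded away from zero. Random bipartite regular graphs provide such a sequence. Colour the edges properly with $s$ colours, using König's theorem.

An edge of colour $i$ carries a measurement of sensor $i$ at its left end and a measurement of sensor $i+1\pmod s$ at its right end. All clutter rates are $1$. Put $b=\eta_0^{1/s}s/(s-2)$, which exceeds $1$ in both parts of the theorem. Let $a$ be a large constant.

- Each vertex is a component with $\theta=b^s$ and $\ell=a$ on its $s$ adjacent measurements.
- Each edge is a component with $\ell=a^2-1$ on its two measurements, and with odds
$$\vartheta=a^2\,\frac{b^2a^2-(a+1)^2}{(a+1)^2-b^2}\sim(b^2-1)a^2 .$$

All other values $\ell_j(z)$ are zero. Edge components have degree two, so $\eta=\eta_0$. Also $M=n(1+s/2)$.

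No component has two candidate measurements from the same sensor. Given which components are present, each measurement therefore contributes a separate factor $1+\sum_{j\text{ present}}\ell_j(z)$. If the ends of an edge have presence indicators $k,k'\in\{0,1\}$, summing out the edge component gives

$$
\Psi_{kk'}=\vartheta(1+ak)(1+ak')+(a^2+ak)(a^2+ak').
$$

The choice of $\vartheta$ makes $\Psi_{11}=b^2\Psi_{00}$.

Distribute the weight $b^s$ of an absent vertex as one factor $b$ per incident edge. An edge then has weight $b^2\Psi_{00}$ if its ends agree, and $b\Psi_{01}$ otherwise. Let $\xi_v=1$ for a present vertex and $\xi_v=-1$ for an absent one. The posterior of $\xi$ is exactly the zero-field Ising model with

$$
e^{2\beta}=b\,\Psi_{00}/\Psi_{01}\longrightarrow b\qquad(a\to\infty).
$$

Given $\xi$, the edge components are independent. Their presence probabilities $\pi_{kk'}$ satisfy $\pi_{00}\to1$ and $\pi_{11}\to b^{-2}$ as $a\to\infty$. Hence $\operatorname{Var}(N\mid\xi)\le M$, and

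$$
\mathbb E[N\mid\xi]=\kappa_0n+\kappa_1\sum_v\xi_v+\kappa_2\sum_{\text{edges }uv}\xi_u\xi_v ,\tag{10}
$$

with coefficients that do not depend on $n$. In particular,

$$
\kappa_1=\frac12+\frac s4(\pi_{11}-\pi_{00})\longrightarrow\frac12-\frac s4\bigl(1-b^{-2}\bigr).
$$

For $b\ge s/(s-2)$, this limit is at most $\frac12-\frac{s-1}s\le-\frac16$.

**Part (a).** Here $b>s/(s-2)$. Fix $a$ so large that $\kappa_1\ne0$ and $e^{2\beta}>s/(s-2)$. The latter condition is equivalent to $(s-1)\tanh\beta>1$.

We use the following result of Montanari, Mossel and Sly [18, Thms. 2.4 and 2.5]; see also [19, Thm. 5]. For the zero-field Ising model on such a graph sequence with $(s-1)\tanh\beta>1$, the quantity $|n^{-1}\sum_v\xi_v|$ converges in probability to a positive constant, and $n^{-1}\sum_{uv}\xi_u\xi_v$ converges in probability to a constant.

The two-point limit now follows from (10), the conditional variance bound and the symmetry $\xi\mapsto-\xi$. A multi-Bernoulli RFS with the exact PHD has mean cardinality $\mathbb EN$ and variance at most $M$. By Chebyshev's inequality, its cardinality is within $cM/2$ of $\mathbb EN$ with probability tending to one. For $N$ this probability tends to zero.

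**Part (b).** Put $\rho=\tanh\beta$. For $\eta_0<1$ close to $1$ and $a$ large, we have $|\kappa_1|\ge1/7$ and

$$
0<1-(s-1)\rho\le K_s(1-\eta_0),
$$

where $K_s$ depends only on $s$. Griffiths' inequalities state that deleting ferromagnetic edges cannot increase correlations. Keeping only a shortest path gives $\mathbb E\,\xi_u\xi_v\ge\rho^{\operatorname{dist}(u,v)}$. By local convergence,

$$
\liminf_{n\to\infty}\frac1n\operatorname{Var}\sum_v\xi_v\ge\sum_{k\ge0}\bigl((s-1)\rho\bigr)^k\ge\frac1{K_s(1-\eta_0)} .
$$

The two sums in (10) are uncorrelated by symmetry. Hence $\operatorname{Var}N\ge\kappa_1^2\operatorname{Var}\sum_v\xi_v$. Since $\mathbb EN\le n(1+s/2)$, the result follows for large $n$. ∎
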